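# Network Topology Inference from Spectral Templates near Chance Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how close a set of spectral templates must be to the eigenvectors of a graph before this closeness says anything about the graph. For Erdős–Rényi graphs with $N$ nodes and mean degree $d$, where $\log N\ll d=N^{o(1)}$, the answer is a correlation of $\sqrt{d\log N/N}$, with sharp constant one. Above this value, unordered templates that are almost pure noise determine all but a vanishing fraction of the edges. Below it, no estimator finds a positive fraction of them. The same value is the correlation that the best such graph achieves with a uniformly random orthonormal basis. Both results rest on a deterministic counting theorem: any fixed positive correlation with given templates removes all but a vanishing fraction of the graph's entropy. For denser graphs we determine the chance level up to a constant factor. We also show that a random orthonormal transform is within error $\epsilon$ of the Fourier transform of a graph with $\Theta(\log(1/\epsilon))$ bits per weight, independently of $N$. All results hold for the adjacency matrix and for the normalized Laplacian.

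## I. Introduction

Signals that diffuse on a network reveal the eigenvectors of its graph-shift operator (GSO) and hide the eigenvalues. Segarra, Marques, Mateos, and Ribeiro [1] call these eigenvectors *spectral templates* and infer the network from them. For imperfect templates they seek a graph whose eigenvectors lie near the given ones [1, Sec. IV-A]. They also propose using an arbitrary orthonormal transform as the templates, in order to expose the graph that the transform implicitly assumes [1, Sec. II-B].

Together, the two proposals raise a question. There are many graphs, so even templates that come from no graph will resemble the eigenvectors of one of them. How strong is this accidental resemblance, and by how much must true templates exceed it to identify their graph? We show that for sparse random graphs any constant factor larger than one suffices.

The guarantees known to us concern exact or nearly exact templates. The error bound in [1, Prop. 2] has a constant that grows with $N$ and requires a certificate computed from the noisy templates. De Castro, Espinasse, and Rochet [2] locate the density at which generically weighted random graphs become identifiable from exact eigenspaces, and they recover the support as the noise vanishes. The feasible set for diffusion operators is studied in [3], convergence under vanishing covariance error in [4], and graphs for particular trigonometric transforms in [5]. Here, by contrast, each template may be asymptotically orthogonal to the eigenvector it estimates.

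Section II formulates the problems. Section III contains the main combinatorial result, which bounds the number of sparse graphs compatible with arbitrary templates. Section IV derives the recovery threshold. Section V determines how well graphs fit templates that are pure noise.

Several ideas are borrowed. Thresholds of the present kind are called *all-or-nothing* [6]. Niles-Weed and Zadik [7] derive them in Gaussian models from near-orthogonality of the possible signals, and Section IV adapts that scheme, adding an argument in the spirit of wiretap coding [8]. The new task is to prove near-orthogonality for graph eigenbases. For this we use Chebyshev kernels on tree-like graphs, as in [9], and the hitting property of expander walks [10]. We also use an integration by parts on the orthogonal group [11], a Gaussian-to-Haar comparison [12], and the use of concentration to amplify a small probability [13].

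*Notation:* $\mathbb O_N$ is the orthogonal group, and a uniformly distributed element of it is called Haar. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. Logarithms are natural, $C$ denotes absolute constants, and w.h.p. means with probability tending to one as $N\to\infty$.

## II. Problem Statement

A graph $G$ has nodes $1,\dots,N$, edge set $\mathcal E$, adjacency matrix $A$, and normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$, where $D$ is the degree matrix and $0^{-1/2}:=0$. Graphs are undirected and loopless, and they are unweighted except in Section V-B. The GSO is either $A$ or $L$.

For each $G$ fix an orthogonal matrix $U_G$ of eigenvectors, sorted by increasing eigenvalue of $A$ or $I-L$. Templates carry neither order nor signs, so an *eigenbasis* of $G$ is any $U_G\Pi$ with $\Pi$ a signed permutation. For a family $\mathcal F$ of graphs, $\mathcal U(\mathcal F)$ denotes these eigenbases, indexed by the pairs $(G,\Pi)$. For $U,V\in\mathbb O_N$ with columns $u_k,v_k$, define
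$$\operatorname{cor}(U,V):=\frac{\langle U,V\rangle}{N}=1-\frac1{2N}\sum_k\|u_k-v_k\|^2,\qquad \rho_{\mathcal F}(V):=\max_{U\in\mathcal U(\mathcal F)}\operatorname{cor}(U,V).$$

Noisy templates of an eigenbasis $U$ are modeled as
$$\hat V=UR,\qquad R\text{ having Haar density }e^{\theta\operatorname{tr}R-\psi(\theta)},\tag{1}$$
where $\psi$ is the normalizing constant. This is the matrix von Mises–Fisher law, under which least squares is maximum likelihood. By conjugation invariance, $\mathbb E\hat V=\rho U$ with $\rho=\psi'(\theta)/N$.

**Problem 1.** Find the smallest correlation $\rho$ at which the edges of a random graph can be estimated from $\hat V$.

**Problem 2.** Find the chance level $\rho_{\mathcal F}(V)$ for Haar templates $V$.

**Remark 1 (Repeated eigenvalues).** Fixing $U_G$ prevents degenerate graphs, such as the empty one, from matching all templates. Our results hold for every choice of $U_G$. The adjacency spectrum of $G(N,p)$ is simple w.h.p. when $\log^8N\le pN\le N/2$ [14]. In that range one may discard all graphs with repeated eigenvalues, and no choice remains.

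### A. Random graphs and their shifts

Throughout, $p\le1/2$ and $d:=pN$ satisfies $d/\log N\to\infty$. With $h(p):=-p\log p-(1-p)\log(1-p)$, put
$$m:=dN/2,\qquad H:=\tbinom N2h(p),\qquad \rho_c:=\sqrt{h(p)}\sim\sqrt{2H}/N.$$
A family $\mathcal F$ is *typical* if it contains $G(N,p)$ w.h.p. and its members have at most $(1+o(1))m$ edges. Since $\log(2^NN!)=o(H)$, a typical family satisfies
$$\log|\mathcal U(\mathcal F)|\le(1+o(1))H.\tag{2}$$

Suppose that the entries of $A$ above the diagonal are i.i.d. with mean $\mu$ and variance $\sigma^2>0$. Their law is either Bernoulli$(p)$ or a fixed bounded nonnegative law. Let $W:=(A-\mathbb EA)/(\sigma\sqrt N)$. It is known that $\|W\|\le3$ w.h.p. and that the spectral distribution of $W$ converges in probability to the semicircle law on $[-2,2]$ [15]–[17].

We rescale the GSO as $S:=A/(\sigma\sqrt N)$ or $S:=N\mu(I-L)/(\sigma\sqrt N)$. All degrees are $(1+o(1))N\mu$ w.h.p., so in both cases w.h.p.
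$$S=W+J+\Xi,\qquad J\succeq0\text{ of rank one},\quad\|\Xi\|=o(1).\tag{3}$$

### B. A priori knowledge about the graph

In the *sparse regime* $d=N^{o(1)}$, we have $H\sim m\log N$ and $\rho_c\sim\sqrt{d\log N/N}$. The bound $\sum_{j\le k}\binom nj\le(en/k)^k$ then gives two estimates.

C-1) There are at most $e^{(\gamma+o(1))H}$ sets of at most $\gamma m$ node pairs, uniformly in $\gamma\le2$.

C-2) A given list of $Nd^{O(1)}$ pairs has $e^{o(H)}$ subsets of size at most $2m$.

For a sequence $\xi\to0$, let $\mathcal T$ be the family of graphs with the following properties.

T-1) All degrees lie within $\xi d$ of $d$, and no two nodes have three common neighbors.

T-2) For all but $\xi N$ nodes, the ball of radius $1/\xi$ induces a tree.

T-3) For both shifts, all eigenvalues of $S$ except the largest lie in $[-4,4]$.

T-4) The graph is *incompressible*. This means that one cannot find $\mathcal E_0\subseteq\mathcal E$ with $|\mathcal E_0|\ge\xi m$, and an auxiliary graph $\mathcal B$ with at most $|\mathcal E_0|/2$ edges and degrees at most $2d$, such that the ends of every edge of $\mathcal E_0$ are within distance three in $(\mathcal E\setminus\mathcal E_0)\cup\mathcal B$.

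**Proposition 1.** *In the sparse regime, $\mathcal T$ is typical if $\xi\to0$ slowly enough. Each member has probability at most $e^{-(1-o(1))H}$ under $G(N,p)$.*

*Proof:* Chernoff's bound controls the degrees. The expected number of copies of $K_{2,3}$ is $O(d^6/N)$. For a fixed radius, the expected number of balls containing a cycle is $d^{O(1)}$. This gives T-1) and T-2), while T-3) follows from (3) by interlacing. A graph satisfying T-1) has probability at most $p^{(1-\xi)m}=e^{-(1-o(1))H}$.

Fix $\gamma>0$, and consider a graph that satisfies T-1) and admits $\mathcal E_0,\mathcal B$ as in T-4) with $|\mathcal E_0|\ge\gamma m$. It is described by $\mathcal E\setminus\mathcal E_0$, by $\mathcal B$, and by a subset of a list of $O(Nd^3)$ pairs determined by those two sets. By C-1) and C-2) there are at most $e^{(1-\gamma/2+o(1))H}$ such graphs, so their total probability vanishes. Now let $\gamma\to0$ slowly. ∎

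For graphs in $\mathcal T$, we have $S_{ij}=(1+o(1))d^{-1/2}$ on the edges and $\|S\|\le2\sqrt d$. Sections III and IV assume the sparse regime. Their $o(\cdot)$ terms are uniform over $\mathcal T$ and over the templates.

## III. Graphs Compatible with Imperfect Templates

### A. Size of the feasible set

The next result makes no assumption on how the templates were corrupted.

**Theorem 1.** *For every fixed $r\in(0,1)$ and every $V\in\mathbb O_N$,*
$$\#\{U\in\mathcal U(\mathcal T):\operatorname{cor}(U,V)\ge r\}\le e^{o(H)}.$$

The templates need not reveal any edge directly. We show instead that they reveal the endpoints of a positive fraction of the paths of some large length. Almost every edge lies on many of these paths, so a small sample of edges locates nearly all the others.

*Proof:* Fix $\eta\in(0,1)$ and put $\kappa:=r^2/30$ and $\ell_0:=\lceil10/(\kappa^2\eta)\rceil$. Let $U$ be an eigenbasis of $G\in\mathcal T$ with $\operatorname{cor}(U,V)\ge r$, and write $Su_k=\lambda_ku_k$.

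*Step 1: Filters that detect distance.* For real $x$, define $\phi(x)\in[0,\pi]$ by $2\cos\phi(x)=\max(-2,\min(x,2))$. Set
$$g_\ell:=\sin((\ell+1)\phi),\qquad f_\ell:=g_\ell/\sin\phi,$$
with $f_\ell$ extended by continuity. Then $|f_\ell|\le\ell+1$. On $[-2,2]$, $f_\ell$ equals the polynomial $P_\ell$ defined by $P_0=1$, $P_1=x$, and $P_{\ell+1}=xP_\ell-P_{\ell-1}$. These polynomials are orthonormal for the semicircle law.

Let $A_\ell$ be the indicator matrix of the pairs at distance $\ell$. We claim that, for fixed $\ell$,
$$\|f_\ell(S)-d^{-\ell/2}A_\ell\|_F=o(\sqrt N).\tag{4}$$
Take a node $i$ whose ball in T-2) is a tree, and put $b_j:=d^{-j/2}A_je_i$ and $b_{-1}:=0$. Then $Sb_j=b_{j+1}+b_{j-1}$, up to a vector of norm $o(1)$ supported within distance $j+1$ of $i$. The restriction of $S$ to the tree has norm at most $2+o(1)$. By induction, $\|P_j(S)e_i-b_j\|=o(1)$ for each fixed $j$.

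In particular, $P_j(S)_{ii}\to0$ for $j\ge1$, so the spectral measure of $S$ at $i$ converges in moments to the semicircle law. The function $f_\ell-P_\ell$ is continuous, grows polynomially, and vanishes on $[-2,2]$. Hence $\|(f_\ell-P_\ell)(S)e_i\|=o(1)$. The remaining $o(N)$ columns in (4) have bounded norm, which proves the claim. Averaging over $i$ also gives the semicircle law for $S$.

*Step 2: The templates correlate with a long distance.* For $0<a<1$, let $\pi_a(t):=(1-a^2)/(1-2a\cos t+a^2)$ be the Poisson kernel. Writing $\phi=\phi(x)$ and $\phi'=\phi(y)$, we have
$$K_a(x,y):=(1-a)\sum_{\ell\ge0}a^\ell f_\ell(x)g_\ell(y)=\frac{1-a}{4a\sin\phi}\big[\pi_a(\phi-\phi')-\pi_a(\phi+\phi')\big]\ge0.$$
As $a\to1$, $K_a(x,x)\to1/(2\sin\phi)$ uniformly on compact subsets of $(-2,2)$. Choose such a subset containing all but $r^2N/2$ eigenvalues. Then fix $a$ so that $K_a(x,x)\ge1/4$ on it and $(1-a)\ell_0^2\le r^2/80$.

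Put $t_\ell:=\sum_jg_\ell(\lambda_j)\,v_j^Tf_\ell(S)v_j$. Since $\sum_k(u_k^Tv_k)^2\ge r^2N$, keeping only the diagonal terms gives
$$(1-a)\sum_\ell a^\ell t_\ell=\sum_{j,k}(u_k^Tv_j)^2K_a(\lambda_k,\lambda_j)\ge r^2N/8.$$
We have $|t_\ell|\le(\ell+1)N$. So the terms with $\ell<\ell_0$ contribute at most $r^2N/80$, as do those with $\ell>\ell_1$ for a large constant $\ell_1$. Thus $t_\ell\ge3\kappa N$ for some $\ell\in[\ell_0,\ell_1]$.

Let $\omega_j\in\{\pm1\}$ be the sign of $v_j^Tf_\ell(S)v_j$, and let $M:=V\operatorname{diag}(\omega)V^T$. This matrix is symmetric and orthogonal, and $\langle f_\ell(S),M\rangle\ge t_\ell$. By (4),
$$\langle A_\ell,M\rangle\ge(3\kappa-o(1))Nd^{\ell/2}.\tag{5}$$

Define $\mathcal K:=\{(i,j):M_{ij}\ge\kappa d^{-\ell/2}\}$. This set depends only on $(V,\omega,\ell)$ and has at most $d^\ell/\kappa^2$ pairs in each row. Pairs outside $\mathcal K$ contribute at most $(\kappa+o(1))Nd^{\ell/2}$ to (5). Since $\|M\|_F^2=N$, Cauchy–Schwarz shows that $\mathcal K$ contains at least $(4\kappa^2-o(1))Nd^\ell$ ordered pairs at distance $\ell$.

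Let $x_0,\dots,x_\ell$ be the stationary random walk on $G$. Each trajectory has probability $(1+o(1))/(Nd^\ell)$, so the event $\mathcal A:=\{(x_0,x_\ell)\in\mathcal K\}$ has probability at least $\kappa^2$.

*Step 3: Almost every edge lies on many such walks.* Call an edge $e$ *rich* if $\mathbb P(\mathcal A\mid\text{step }j\text{ uses }e)\ge\kappa^2/(2\ell)$ for some $j$, and *poor* otherwise. The probability that $\mathcal A$ occurs and a poor edge is used is at most $\kappa^2/2$. So the walk avoids all poor edges with probability at least $\kappa^2/2$.

Let $b$ be the fraction of poor edges, and let $\chi(x)$ be their fraction among the edges at $x$. By reversibility, the indicators that steps $i<j$ are poor have covariance $\operatorname{Cov}(\chi(x_i),\chi(x_{j-1}))$. By T-3), the nontrivial eigenvalues of the walk have modulus at most $1/2$, so this covariance is at most $b\,2^{-(j-i-1)}$. The number of poor steps therefore has mean $b\ell$ and variance at most $5b\ell$. Chebyshev's inequality gives $b\le10/(\kappa^2\ell)\le\eta$.

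*Step 4: Sampling.* Form $\mathcal E_1$ by keeping each edge independently with probability $\eta$. Fix a rich edge $e$ with its index $j$, and condition the walk to use $e$ at step $j$. The conditioned walk consists of two independent walks leaving the ends of $e$. Each of their steps uses a prescribed edge with probability at most $2/d$. Hence the walk repeats an edge with probability $O(\ell^2/d)$, and two independent copies share an edge other than $e$ with probability $O(\ell^2/d)$.

Let $Y$ be the conditional mass of the walks in $\mathcal A$ that have $\ell$ distinct edges, all of which except possibly $e$ lie in $\mathcal E_1$. Over the choice of $\mathcal E_1$,
$$\mathbb EY\ge\eta^{\ell-1}\big(\kappa^2/(2\ell)-o(1)\big),\qquad\operatorname{Var}Y=O(\ell^2/d).$$
So $Y>0$ w.h.p. In that case the ends of $e$ are within distance $\ell$ in $\mathcal E_1\cup\mathcal K$. Consequently, some $\mathcal E_1$ of size at most $2\eta m$ achieves this for all but $2\eta m$ edges.

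*Step 5: Counting.* Given $V$, describe $G$ by $\ell$, $\omega$, $\mathcal E_1$, the exceptional edges, and the remaining edges. The last set lies in a known list of $Nd^{O(1)}$ pairs. By C-1) and C-2), there are at most $e^{(4\eta+o(1))H}$ descriptions. Each graph has $2^NN!=e^{o(H)}$ eigenbases, and $\eta$ was arbitrary. ∎

Orthogonal unit vectors are at distance $\sqrt2$. Thus, for every fixed $\epsilon<\sqrt2$, the constraints $\|u_k-v_k\|\le\epsilon$ leave only $N^{o(dN)}$ of the $N^{(1+o(1))dN/2}$ graphs in $\mathcal T$.

### B. From eigenvectors to edges

Two graphs could share their eigenvectors and assign different eigenvalues to them. Incompressibility excludes this in a robust way.

**Proposition 2.** *If $U,U'$ are eigenbases of $G,G'\in\mathcal T$ and $\operatorname{cor}(U,U')=1-\epsilon$, then $|\mathcal E\triangle\mathcal E'|\le(C\epsilon+o(1))m$.*

*Proof:* Setting the largest eigenvalues of $S$ and $S'$ to zero changes their commutator by $O(d)$ in Frobenius norm. The resulting matrices $U\Lambda U^T$ and $U'\Lambda'U'^T$ have norm at most $4$. The first commutes with $U\Lambda'U^T$, which is within $8\|U-U'\|_F$ of the second. Therefore
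$$\|SS'-S'S\|_F^2\le(C\epsilon+o(1))N.\tag{6}$$

Consider triples $(x,y,z)$ with $xy\in\mathcal E$ and $yz\in\mathcal E'$. A node $w$ *closes* the triple if $xw\in\mathcal E'$ and $wz\in\mathcal E$. If $n\ge1$ unclosed triples have ends $(x,z)$, then the $(x,z)$ entry of the commutator is at least $n/(2d)$. By (6), at most $(C\epsilon+o(1))Nd^2$ triples are unclosed.

Call $xy\in\mathcal E\setminus\mathcal E'$ *good* if each of its two orientations begins at least $d/2$ closed triples. Every other edge of $\mathcal E\setminus\mathcal E'$ begins at least $d/3$ unclosed triples, so there are at most $(C\epsilon+o(1))m$ of those. By symmetry between $G$ and $G'$, it remains to show that there are $o(m)$ good edges.

Suppose that there are at least $2\gamma m$, for a fixed $\gamma>0$. Put $\eta:=\gamma/20$, and let $\delta>0$ be a constant that is small in terms of $\eta$. Call $w$ a *twin* of $y$ if at least $\delta d$ nodes are adjacent to $w$ in $G$ and to $y$ in $G'$. Two neighborhoods in the same graph share at most two nodes. By inclusion–exclusion, each node therefore has at most $3/\delta$ twins and is a twin of at most $3/\delta$ nodes. One of the following cases occurs.

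*Case 1: At least $\gamma m$ good edges have an orientation $(x,y)$ for which no closing node is a twin of $y$.* Each node then closes fewer than $\delta d$ of the triples $(x,y,z)$. We can greedily select at least $1/(8\delta)$ internally disjoint paths $x,w,z,y$ with $xw,zy\in\mathcal E'$ and $wz\in\mathcal E$. The four nodes of each path are distinct because $xy\notin\mathcal E'$.

Keep edges of $\mathcal E$ with probability $1/2$, and independently form $\mathcal B$ by keeping edges of $\mathcal E'$ with probability $\eta$. Each path survives with probability $\eta^2/2$. For small $\delta$, with probability at least $1/4$ the edge $xy$ is dropped and one of its paths survives. Let $\mathcal E_0$ collect these edges. Since $|\mathcal B|\le\gamma m/10$ w.h.p., some outcome has both $|\mathcal E_0|\ge\gamma m/5$ and $|\mathcal B|\le|\mathcal E_0|/2$. This contradicts T-4) for $G$.

*Case 2: For at least $\gamma m$ good edges $xy$, there are twins $w$ of $y$ and $w'$ of $x$ with $xw,yw'\in\mathcal E'$.* Let $\mathcal B$ join each node to its twins. It has bounded degrees and $o(m)$ edges. Since $xy\notin\mathcal E'$, we have $w\ne y$ and $w'\ne x$. Thus $yw'$ differs from $xw$, and $x,w',y,w$ is a walk in $\mathcal B\cup\{yw'\}$. Call $yw'$ the partner of $xw$.

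An edge of $\mathcal E'$ arises as $xw$ at most $6/\delta$ times, so at least $\gamma\delta m/6$ edges have partners. Keep each edge of $\mathcal E'$ with probability $1/2$. For some outcome, a quarter of these edges are dropped while their partners are kept. Taking them as $\mathcal E_0$ contradicts T-4) for $G'$. ∎

For example, suppose that an adversary moves the templates by root-mean-square distance $\epsilon$. The nearest eigenbasis in $\mathcal U(\mathcal T)$ then misidentifies at most $(C\epsilon^2+o(1))m$ edges, with $C$ independent of $N$ and $d$.

## IV. Topology Inference from Very Noisy Templates

### A. Linear statistics of random templates

**Lemma 1.** *Let $V$ be Haar and $\theta\ge0$.*

*a) If $\|M\|\le2$, then $\frac{\partial}{\partial\theta}\log\mathbb Ee^{\theta\langle M,V\rangle}=\frac\theta N\big(\|M\|_F^2+O(1+\theta)\big)$.*

*b) $\psi(\theta)=\log\mathbb Ee^{\theta\operatorname{tr}V}\le\theta^2/2$.*

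*c) $\mathbb P(\|V-I\|_F\le\epsilon\sqrt N)\le(\epsilon\sqrt{e/2})^{\binom N2}$.*

*Proof:* For $i<j$, let $\partial_{ij}$ differentiate along $Ve^{t\Omega_{ij}}$, where $\Omega_{ij}=e_ie_j^T-e_je_i^T$. Put $\nabla=(\partial_{ij})$ and $\Delta=\sum\partial_{ij}^2$. Let $X:=M^TV$, $f:=\operatorname{tr}X$, and $g:=\operatorname{tr}X^2$. The identities $\sum\Omega_{ij}^2=-(N-1)I$ and $\sum\Omega_{ij}X\Omega_{ij}=X^T-fI$ give
$$\Delta f=-(N-1)f,\qquad|\nabla f|^2=\|M\|_F^2-g,\qquad\Delta g=-2(N-1)g+2\|M\|_F^2-2f^2.$$
Moreover, $|f|$, $|\nabla f|^2$, and $|\nabla g|^2$ are $O(N)$.

Let $\mathbb E_\theta$ refer to the law tilted by $e^{\theta f}$. Invariance of Haar measure yields $\mathbb E_\theta\Delta F=-\theta\,\mathbb E_\theta[\nabla F\cdot\nabla f]$ for smooth $F$. Taking $F=f^2$ gives $\mathbb E_\theta f^2=O(1+\theta N)$. Taking $F=g$ then gives $\mathbb E_\theta g=O(1+\theta)$. Taking $F=f$ gives
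$$(N-1)\mathbb E_\theta f=\theta\,\mathbb E_\theta|\nabla f|^2,\tag{7}$$
which proves a).

For b), $\mathbb E(\operatorname{tr}V)^k$ is the dimension of the space of invariant tensors in $(\mathbb R^N)^{\otimes k}$. This space is spanned by pairings [18], so the moments lie between zero and those of a standard Gaussian.

For c), take $M=I$. Then $|\nabla f|^2=\frac12\|V-V^T\|_F^2\le4(N-f)$, and (7) gives $N-\psi'\ge N(N-1)/(N-1+4\theta)$. Integrating,
$$\theta N-\psi(\theta)\ge\tfrac12\tbinom N2\log\big(1+4\theta/(N-1)\big).$$
Apply Chernoff's bound to $\{f\ge N-\epsilon^2N/2\}$ with $\theta=(N-1)/(2\epsilon^2)$. ∎

### B. The recovery threshold

Fix $\beta>0$ and take $\theta=\beta\sqrt{2H}$ in (1). By Lemma 1a), $\rho=(\beta+o(1))\rho_c$. Integrating that estimate with $M=U+sU'$ gives, uniformly in $U,U'\in\mathbb O_N$ and $|s|\le1$,
$$\log\mathbb E\big[e^{s\theta\langle U',\hat V\rangle}\mid U\big]=\beta^2H\big(2s\operatorname{cor}(U,U')+s^2+o(1)\big).\tag{8}$$

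We first show that, for $\beta<1$, the templates resemble pure noise even to someone who knows part of the graph. Below, KL denotes relative entropy.

**Lemma 2.** *Let $G$ be $G(N,p)$ conditioned on a typical family $\mathcal F\subseteq\mathcal T$, and let $\hat V=U_GR$. Let $Z$ be independent of $\hat V$ given $G$ and take at most $e^{tH}$ values, where $t\ge0$ is fixed and $\beta^2+t<1$. Then*
$$\mathbb E\,\mathrm{KL}(P_{\hat V|Z}\,\|\,\mathrm{Haar})=o(H).$$

*Proof:* The left side equals $\mathbb E\log\sum_{G'}P(G'|Z)\mathcal L_{G'}$, where $\mathcal L_{G'}:=e^{\theta\langle U_{G'},\hat V\rangle-\psi(\theta)}$. By (8), for $0<s\le1$,
$$\mathbb E[\mathcal L_{G'}^s\mid G,Z]=\exp\big\{\beta^2H\big(2s\operatorname{cor}(U_G,U_{G'})+s^2-s+o(1)\big)\big\}.$$
Fix $r\in(0,1)$. Split the sum into $\Sigma_1$, over correlations at least $r$, and the remainder $\Sigma_2$. Taking $s=1$ gives $\mathbb E\Sigma_2\le e^{(2r+o(1))H}$.

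By Theorem 1, $\Sigma_1$ has $e^{o(H)}$ terms. Also $P(G'|Z)\le e^{-(1-o(1))H}/P(Z)$, and Jensen's inequality gives $\mathbb E[P(Z)^{-s}]\le e^{stH}$. By subadditivity of $x^s$,
$$\mathbb E\Sigma_1^s\le\exp\big\{sH\big(\beta^2(1+s)+t-1\big)+o(H)\big\}\le1$$
for a small fixed $s$. Therefore
$$\mathbb E\log(\Sigma_1+\Sigma_2)\le s^{-1}\log\big(\mathbb E\Sigma_1^s+(\mathbb E\Sigma_2)^s\big)\le(2r+o(1))H.$$
Since $r$ was arbitrary, the claim follows. ∎

**Theorem 2.** *Let $G\sim G(N,p)$ with $\log N\ll d=N^{o(1)}$. Observe $\hat V=U_G\Pi R$ as in (1) with $\theta=\beta\sqrt{2H}$, so that $\rho\sim\beta\sqrt{d\log N/N}$.*

*a) If $\beta>1$, let $\hat{\mathcal E}$ be the edge set of the graph whose eigenbasis in $\mathcal U(\mathcal T)$ is nearest to $\hat V$. For any unknown $\Pi$, w.h.p. $|\hat{\mathcal E}\triangle\mathcal E|=o(m)$.*

*b) If $\beta<1$, every estimator $\hat{\mathcal E}$ that outputs at most $N^{1+o(1)}$ pairs satisfies $\mathbb E|\hat{\mathcal E}\cap\mathcal E|=o(m)$, even when $\Pi=I$ is known.*

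*Proof:* We may condition on $G\in\mathcal T$.

For a), put $U=U_G\Pi$. The estimator maximizes the score $\langle U',\hat V\rangle/\theta$. By (8) and Chernoff's bound, for $0<s\le1$,
$$\mathbb P\big(|\langle U',\hat V\rangle/\theta-\operatorname{cor}(U,U')|\ge s\mid U\big)\le e^{-(\beta^2s^2-o(1))H}.$$
Choose $s\in(1/\beta,1)$ and $r:=(1-s)/2$. By (2) and a union bound, w.h.p. all candidates with $\operatorname{cor}(U,U')<r$ score at most $r+s<1$. By Theorem 1 there are only $e^{o(H)}$ other candidates, so w.h.p. they all score $\operatorname{cor}(U,U')+o(1)$. In particular, $U$ scores $1+o(1)$. The maximizer thus has correlation $1-o(1)$ with $U$, and Proposition 2 applies.

For b), put $t:=(1-\beta^2)/2$ and $k:=\lfloor tH/(2\log N)\rfloor$. Let $Z$ be a uniformly random sequence of $k$ distinct edges of $G$. It takes at most $e^{tH}$ values. By Lemma 2, its mutual information with $\hat V$ is $o(H)$.

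Each value of $Z$ has probability at most $2p^k(m/2)^{-k}=2(4/N^2)^k$. Hence $Z$ has entropy at least $(2-o(1))k\log N$. Each entry of $Z$ lies in $\hat{\mathcal E}$ with probability $\gamma:=\mathbb E[|\hat{\mathcal E}\cap\mathcal E|/|\mathcal E|]$. Given $\hat V$, that entry therefore has entropy at most
$$\log2+\gamma(1+o(1))\log N+2(1-\gamma)\log N.$$
The mutual information is thus at least $(\gamma-o(1))k\log N$, which forces $\gamma=o(1)$. ∎

An unrelated unit vector has correlation of order $N^{-1/2}$ with a given eigenvector. For polylogarithmic degrees, templates that exceed this by a polylogarithmic factor already determine almost the whole network.

## V. Templates That Come from No Graph

We now turn to Problem 2. We use concentration on the special orthogonal group [15, Sec. 4.4.2] in the following form. If $F:\mathbb O_N\to\mathbb R$ is $N^{-1/2}$-Lipschitz in Frobenius norm and invariant under column sign changes, then under Haar measure
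$$\log\mathbb Ee^{s(F-\mathbb EF)}\le Cs^2/N^2\qquad(s\in\mathbb R).\tag{9}$$

Let $\nu_1\le\dots\le\nu_N$ be the quantiles of the semicircle law, and put $\Phi(U):=U\operatorname{diag}(\nu)U^T$. For the ensembles of Section II-A, w.h.p.
$$\|\Phi(U_G)-W\|_F=o(\sqrt N).\tag{10}$$
Indeed, by (3) the $N-1$ smallest eigenvalues of $S$ are bounded and follow the semicircle law. So $\Phi(U_G)-W$ is within Frobenius distance $o(\sqrt N)$ of a matrix of rank at most two. Its operator norm is at most $5$, and (10) follows.

### A. Unweighted graphs

**Theorem 3.** *Let $\mathcal F$ be typical and let $V$ be Haar. The following hold w.h.p.*

*a) For $\log N\ll d\le N/2$, we have $c\sqrt{h(p)}\le\rho_{\mathcal F}(V)\le(1+o(1))\sqrt{h(p)}$, with an absolute constant $c>0$. For $p=1/2$, we have $0.07\le\rho_{\mathcal F}(V)\le0.84$.*

*b) In the sparse regime, $\rho_{\mathcal F}(V)=(1+o(1))\sqrt{d\log N/N}$.*

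*Proof:* By (9), $\rho_{\mathcal F}$ fluctuates by $O(1/N)=o(\rho_c)$, so it suffices to estimate its mean. Lemma 1b) gives $N\,\mathbb E\rho_{\mathcal F}\le\sqrt{2\log|\mathcal U(\mathcal F)|}$. With (2), this proves the upper bounds.

For the lower bound in b), fix $\beta<1$. Apply Lemma 2 to $\mathcal F\cap\mathcal T$ with constant $Z$. The law of $\hat V$ has divergence $o(H)$ from Haar measure, and $\mathbb E\rho_{\mathcal F}(\hat V)\ge(\beta+o(1))\rho_c$. By (9) and the variational formula for relative entropy,
$$\mathbb E\rho_{\mathcal F}(\hat V)-\mathbb E\rho_{\mathcal F}(V)\le\inf_{s>0}\big(o(H)/s+Cs/N^2\big)=o(\rho_c).$$
Let $\beta\to1$.

For the lower bound in a), shrink $\mathcal F$ so that (10) holds uniformly on it, and write $W_G$ for the matrix $W$ of $G$. Let $\Gamma$ have i.i.d. standard normal entries, and set $z_{ij}:=(\Gamma_{ij}+\Gamma_{ji})/\sqrt2$. Join $i$ and $j$ when $z_{ij}>\tau$, where $\mathbb P(z_{ij}>\tau)=p$. The resulting graph $G$ lies in $\mathcal F$ w.h.p. By Chebyshev's inequality, it satisfies w.h.p.
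$$\langle W_G,\Gamma\rangle=(1+o(1))\alpha N^{3/2},\qquad\alpha:=\frac{e^{-\tau^2/2}}{2\sqrt{\pi p(1-p)}}.$$
The ratio $\alpha/\sqrt{h(p)}$ is continuous and positive on $(0,1/2]$ and tends to $1$ as $p\to0$. It is therefore bounded below.

Comparison with any one fixed graph shows that the negative part of $\max_{G\in\mathcal F}\langle W_G,\Gamma\rangle$ has mean $O(\sqrt N)$. So this maximum has mean at least $(1-o(1))\alpha N^{3/2}$. Replacing $W_G$ by $\Phi(U_G)$ changes the mean by at most $o(\sqrt N)\sqrt{2\log|\mathcal F|}=o(\alpha N^{3/2})$.

The Sudakov–Fernique inequality states that a centered Gaussian process with larger increment variances has a larger expected maximum [19, Thm. 7.2.11]. Since $\Phi$ is $4$-Lipschitz, it gives
$$\mathbb E\max_{G\in\mathcal F}\langle U_G,\Gamma\rangle\ge(1-o(1))\alpha N^{3/2}/4.$$

Finally, $\Gamma$ has the law of $O_1\Sigma O_2$, where $\Sigma$ holds its singular values and $O_1,O_2$ are independent Haar matrices. The matrix $\Sigma/\|\Sigma\|$ is a convex combination of diagonal sign matrices, and $\mathbb E\|\Sigma\|\le2\sqrt N$ [19, Thm. 7.3.1]. By convexity, the expected maximum above is at most $2N^{3/2}\,\mathbb E\rho_{\mathcal F}(V)$. Hence $\mathbb E\rho_{\mathcal F}(V)\ge(1-o(1))\alpha/8$. At $p=1/2$, $\alpha/8=1/(8\sqrt\pi)>0.07$. ∎

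In the sparse regime, the chance level therefore coincides with the threshold of Theorem 2. For dense graphs, a correlation bounded away from zero arises even when the templates are pure noise.

### B. Graphs with quantized weights

Let $\mathcal F_q$ contain all graphs with weights in $\{0,\dots,q-1\}$, and define
$$\epsilon_q(V):=\min_{U\in\mathcal U(\mathcal F_q)}\|U-V\|_F/\sqrt N.$$
For fixed $q$, rounding errors are far larger than typical eigenvalue gaps, so perturbation bounds do not control individual eigenvectors. A bounded number of levels nevertheless suffices.

**Theorem 4.** *For fixed $q\ge2$ and Haar $V$, w.h.p.*
$$0.85/q\le\epsilon_q(V)\le Cq^{-1/4}\sqrt{\log q}.$$

*Proof:* The lower bound follows from Lemma 1c) and a union bound over $q^{\binom N2}2^NN!$ eigenbases, since $0.85\sqrt{e/2}<1$.

For the upper bound we may assume that $q$ is large. With $\Gamma$ and $z_{ij}$ as above, realize $V$ as the sorted eigenbasis of $X:=(\Gamma+\Gamma^T)/\sqrt{2N}$, with independent random signs. Round each $z_{ij}$ to the nearest of $q$ equally spaced points in $[-2\sqrt{\log q},2\sqrt{\log q}]$, and let $A_{ij}$ be the index of that point. This defines $G\in\mathcal F_q$.

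The mean squared rounding error is $O(q^{-2}\log q)$, so $A_{ij}$ and $z_{ij}$ have correlation coefficient $1-O(q^{-2}\log q)$. The semicircle law and the norm bound for $X$ give $\|\Phi(V)-X\|_F=o(\sqrt N)$ w.h.p. Put $O:=V^TU_G$ and $\eta:=C\sqrt{\log q}/q$. By (10) and the law of large numbers, w.h.p.
$$\sum_{j,k}(\nu_j-\nu_k)^2O_{jk}^2=\|\Phi(U_G)-\Phi(V)\|_F^2\le\eta^2N.\tag{11}$$

Cut the real line into bands of length $\delta$, with an independent uniform offset. This groups the $\nu_k$ into blocks. Let $\mathbb B$ be the corresponding group of block-diagonal orthogonal matrices. Indices $j,k$ are separated with probability at most $|\nu_j-\nu_k|/\delta$. By (11) and Cauchy–Schwarz, the squared entries of $O$ outside the diagonal blocks sum on average to at most $\eta N/\delta$.

The diagonal blocks are contractions, so their nuclear norms are at least their squared Frobenius norms. Their polar factors thus form a matrix $Q\in\mathbb B$ with $\langle U_G,VQ\rangle\ge(1-\eta/\delta)N$ on average. Hence
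$$\mathbb E\min_{Q\in\mathbb B}\epsilon_q(VQ)\le\sqrt{2\eta/\delta}+o(1).\tag{12}$$

It remains to remove the rotation $Q$. Fix the offset. For large $N$ each block has size at most $\delta N$, so $\mathbb B$ lies in the operator-norm unit ball of a space of dimension at most $\delta N^2$. It therefore has a $\delta$-net of size at most $(3/\delta)^{\delta N^2}$. For each fixed $Q$ the matrix $VQ$ is Haar, and $|\epsilon_q(VQ)-\epsilon_q(VQ')|\le\|Q-Q'\|$. Applying (9) on the net gives
$$\mathbb E\min_{Q\in\mathbb B}\epsilon_q(VQ)\ge\mathbb E\epsilon_q(V)-\delta-C\sqrt{\delta\log(3/\delta)}.$$
Average over the offset, compare with (12), and take $\delta=q^{-1/2}$. This bounds $\mathbb E\epsilon_q(V)$, and (9) completes the proof. ∎

Thus $\Theta(\log(1/\epsilon))$ bits per weight are necessary and sufficient for root-mean-square error $\epsilon$. The upper bound only requires the family to contain the rounded graph w.h.p. For adjacency matrices it therefore also holds among graphs with simple spectrum [20].

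## VI. Conclusions

We determined the accuracy at which spectral templates begin to identify a sparse random graph. It equals the accuracy with which such graphs imitate a random orthonormal basis, namely a correlation of $\sqrt{d\log N/N}$. Dense graphs with boundedly many weight levels imitate most bases to any prescribed accuracy, so a good approximate fit does not by itself show that a transform has an underlying graph.

The results describe what is possible without limits on computation. The estimator uses exhaustive search, it recovers almost all edges rather than all of them, and the sharp constant is proved only for $d=N^{o(1)}$. Theorem 2 concerns isotropic noise, which differs from the error of a sample covariance, whereas Theorem 1 and Proposition 2 allow arbitrary errors. Whether an efficient algorithm attains the threshold remains open.
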